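# Limits of Uniform Hypergraph Partitioning from the Gram Matrix of the Flattened Affinity Tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to partition an $m$-uniform hypergraph is to flatten its affinity tensor, form the $n\times n$ Gram matrix $W$, and cluster eigenvectors. We determine how well any procedure can do once the data are reduced to $W$, with no limit on computation. We consider fixed $m\ge4$, hyperedges on distinct nodes, and a fixed background hyperedge probability $q$. When the squared deviations of the hyperedge probabilities from $q$ sum to $O(n^{m-2})$, we prove that a standardized and dithered version of $W$ is contiguous to a Gaussian matrix with the same mean.

For a planted set of at most $\sqrt n$ nodes with fixed density $p>q$, this gives sharp thresholds for almost exact and exact recovery. Both lie at sizes of order $(n^{m-1}\log n)^{1/(2m-1)}$, although polylogarithmic size suffices if the hypergraph itself is available. For a planted bisection with $m\ge5$, recovery from $W$ is not monotone in the signal. As $p-q$ grows on the scale $1/n$, exact recovery is possible, then no method beats random guessing, and then exact recovery is possible again.

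## 1 Introduction

Spectral methods for multi-way affinities begin by compressing a tensor into a matrix. The higher order singular value decomposition [2] uses $W=\widehat A\widehat A^T$, where $\widehat A$ is the mode-1 flattening of the tensor. Govindu [3] applied this matrix to geometric grouping, and Ghoshdastidar and Dukkipati [1] analyzed it under a planted partition model. Their bounds improve with the order $m$, and they illustrate them on two problems.

**Example 1.** In subspace clustering, the nodes form equal groups, and hyperedges are more likely inside a group.

**Example 2.** In point set matching, the correct matches form a small, densely connected set among all candidate matches.

One can try to improve such guarantees by a better analysis, or by changing the normalization, the eigenvector computation or the $k$-means step. All these changes keep $W$ as the input. We ask how far they can go.

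Later work has studied related questions. Thresholds for singular vectors of flattened tensors are known under independent noise [4, 5]. For symmetric Gaussian tensors they were recently obtained for square flattenings, with a conjecture for the non-square case [6]. These results concern particular estimators. Computational lower bounds for planted subhypergraphs [7, 8] rest on conjectures or apply to restricted classes of algorithms. Inference from a compressed hypergraph has been studied for the co-occurrence matrix [9, 10, 11], which is linear in the tensor. For example, a planted clique of size $\gg\sqrt n$ can be recovered spectrally from that matrix [11].

The matrix $W$ is quadratic in the tensor and resembles a Wishart matrix. An $n\times n$ Wishart matrix is asymptotically Gaussian when it has $\gg n^3$ degrees of freedom [12], and this extends, up to logarithms, to independent log-concave entries [13]. For independent signs, Fourier analysis gives the probability that the Gram matrix is diagonal [14], recently down to the cubic regime [15]. None of these results applies to $W$. Its entries are discrete, and each hyperedge occurs in $m$ different rows of $\widehat A$, so neither the rows nor the columns are independent.

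Our contributions, for fixed $m\ge4$ and fixed $q\in(0,1)$, are the following.

**(1)** We prove a Gaussian comparison for $W$ that applies to all events, under condition (2) below. It fails for $m=3$.

**(2)** For two equal groups with $p-q=O(1/n)$, we find the sharp threshold for beating random guessing from $W$. For $m\ge5$, we exhibit a signal strength at which this is impossible, although half that strength permits exact recovery.

**(3)** For a planted set of size $s\le\sqrt n$ and fixed $p>q$, we find the sharp thresholds for almost exact and exact recovery from $W$. The exponent of the critical size increases with $m$.

## 2 Planted partitions and the Gram matrix

Each $m$-element subset $e$ of $[n]$ is a hyperedge independently with probability $p_e$, and $A_e$ is its indicator. Tensor entries with repeated indices are zero. This is the variant without self loops discussed at the end of [1, Section 3]. Then $W=(m-1)!\,\Gamma$, where
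$$\Gamma_{ii}=\sum_{e\ni i}A_e,\qquad \Gamma_{ij}=\sum_T A_{T+i}A_{T+j}\quad(i\ne j).$$
Here $T$ ranges over the $d=\binom{n-2}{m-1}$ sets of size $m-1$ that avoid $i$ and $j$, and $T+i=T\cup\{i\}$.

Put $\sigma^2=q(1-q)$, $y_e=A_e-q$ and $N=n(n+1)/2$. Define $Y=(Y_{ij})_{i\le j}\in\mathbb R^N$ by
$$Y_{ii}=\frac{1}{\sigma\sqrt d}\sum_{e\ni i}y_e,\qquad Y_{ij}=\frac1{\sigma^2\sqrt d}\Big(\sum_Ty_{T+i}y_{T+j}-2q\sum_{e\supset\{i,j\}}y_e\Big).\tag{1}$$
Up to additive constants, $\sigma\sqrt d\,Y_{ii}=\Gamma_{ii}$ and $\sigma^2\sqrt d\,Y_{ij}=\Gamma_{ij}-q(\Gamma_{ii}+\Gamma_{jj})$. Thus $Y$ is an invertible affine function of $W$. Let $\mathcal L$ be the image of all integer symmetric matrices $\Gamma$ under this map.

Let $Q$ be the centered box with sides $1/(\sigma\sqrt d)$ in the diagonal coordinates and $1/(\sigma^2\sqrt d)$ in the others. Its translates by $\mathcal L$ tile $\mathbb R^N$, as one sees by rounding the diagonal coordinates first. We set $\widetilde Y=Y+\xi$, where $\xi$ is uniform on $Q$ and independent of the hypergraph. Rounding $\widetilde Y$ returns $Y$, so observing $\widetilde Y$ is equivalent to observing $W$.

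We assume that, for a constant $K$,
$$\sum_e(p_e-q)^2\le Kn^{m-2}.\tag{2}$$

### 2.1 Planted bisection

Let $\psi\in\{\pm1\}^n$ be a uniformly random balanced labeling, and let $s=n/2$. We set $p_e=p$ if $\psi$ is constant on $e$, and $p_e=q$ otherwise. Condition (2) holds when $\Delta=p-q$ is $O(1/n)$. By (1), $\mathsf EY_{ii}$ does not depend on $\psi$. For $i\neq j$ we have $\mathsf EY_{ij}=\mu\mathbf 1\{\psi_i=\psi_j\}$, where
$$\mu=\frac{\Delta}{\sigma^2\sqrt d}\binom{s-2}{m-2}\Big(\Delta\,\frac{s-m}{m-1}-2q\Big).\tag{3}$$

### 2.2 Planted dense set

Let $S$ be a uniformly random set of $s$ nodes, where $m\le s\le\sqrt n$. For fixed $p\in(q,1]$, we set $p_e=p$ if $e\subset S$, and $p_e=q$ otherwise. The matching model of [1] has $s=\sqrt n$. Condition (2) holds for $m\ge4$ because $s^m\le n^{m-2}$. Here $\mathsf EY_{ij}=\mu\mathbf 1\{i,j\in S\}$ for $i\ne j$, with $\mu$ as in (3), and $\mathsf EY_{ii}=\mu'\mathbf 1\{i\in S\}$ with $\mu'=\Delta\binom{s-1}{m-1}/(\sigma\sqrt d)$.

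## 3 Gaussian comparison and limits of recovery

An *estimator* is any function of $W$, possibly randomized, that may use the parameters $m,p,q,s$. Algorithm 1 of [1] is an example. We write w.h.p. for "with probability tending to one".

**Theorem 1.** *Fix $m\ge4$, $q\in(0,1)$ and $K$. There are $C>0$ and $c\in(0,1)$ such that, whenever (2) holds, every Borel set $B\subset\mathbb R^N$ satisfies*
$$\mathsf P(\widetilde Y\in B)\le C\,\mathsf P(\mathsf EY+Z\in B)^{c}+Ce^{-cn},$$
*where $Z$ is a standard Gaussian vector in $\mathbb R^N$.*

Hence anything that holds w.h.p. for $\mathsf EY+Z$ also holds w.h.p. for $\widetilde Y$. We apply this to the two models.

**Corollary 2.** *In the model of Section 2.1, let $m\ge4$, $0<\Delta=O(1/n)$ and $\lambda=n\mu^2/4$.*

*(a) If $\limsup\lambda<1$, every estimator misclusters $(\frac12-o(1))n$ nodes w.h.p.*

*(b) If $\liminf\lambda>1$, a polynomial time estimator misclusters at most $(\frac12-\varepsilon)n$ nodes w.h.p., for some $\varepsilon>0$.*

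*(c) If $\lambda/\log n\to\infty$, a polynomial time estimator recovers the partition exactly w.h.p.*

The quantity $\mu$ vanishes at
$$\Delta_0=\frac{4q(m-1)}{n-2m},$$
whereas $\lambda\asymp n^{m-4}$ at $\Delta_0/2$ and at $2\Delta_0$. So for $m\ge5$, exact recovery from $W$ is possible at $\Delta_0/2$ and at $2\Delta_0$, but no estimator beats random guessing at $\Delta_0$.

The hypergraph itself is easy to partition at $\Delta_0$ when $m\ge5$. The number of hyperedges containing a pair has a mean gap of order $n^{m-3}$ between the two types of pairs. Its fluctuations are $O(n^{(m-2)/2}\sqrt{\log n})$ for all pairs w.h.p., so thresholding suffices. The term $-2q$ in (3), which causes the cancellation, comes from the exclusion of self loops.

**Corollary 3.** *In the model of Section 2.2, let $m\ge4$ and put*
$$a=\frac{m-1}{2m-1},\qquad \kappa=\frac{(p-q)^4\,s^{2m-1}}{(m-1)!\;q^2(1-q)^2\;n^{m-1}\log n}.$$
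*Let $S^*$ maximize $\sum_{i<j,\ i,j\in U}\widetilde Y_{ij}$ over sets $U$ of size $s$. The following hold w.h.p.*

*(a) If $\limsup\kappa<4(1-a)$, every estimator $\widehat S$ has $|\widehat S\triangle S|\ge(1-o(1))s$.*

*(b) If $\liminf\kappa>4(1-a)$, then $|S^*\triangle S|=o(s)$.*

*(c) If $\limsup\kappa<2(1+\sqrt a)^2$, every estimator has $\widehat S\ne S$.*

*(d) If $\liminf\kappa>2(1+\sqrt a)^2$, then $S^*=S$.*

In case (a), no estimator does asymptotically better than returning the empty set. The critical size has exponent $3/7$ for $m=4$ and $4/9$ for $m=5$, and the exponent tends to $1/2$. With access to the hypergraph, the densest $s$-set equals $S$ w.h.p. once $s\ge C(\log n)^{1/(m-1)}$, by Hoeffding's inequality and a union bound. Thus higher order helps an observer of the hypergraph and hurts an observer of $W$. We do not claim that $S^*$ can be computed efficiently.

Corollary 3 of [1] is followed by the assertion that a planted set of constant size suffices when $m>4$. The proof of both statements uses $\lambda_2(C_n)\ge q^2sn^{m-1}$, where $\lambda_2(C_n)$ is the squared second singular value of the expected flattening. That flattening is a rank one matrix plus a matrix of norm $(p-q)s^{m/2}$. Hence $\lambda_2(C_n)\le(p-q)^2s^m$, and the inequality fails for $s=o(n)$. In the model without self loops, part (a) shows that no other use of $W$ achieves the constant size claim. We do not analyze the particular algorithm of [1] at $s=\sqrt n$.

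## 4 Analysis of the Gram matrix

We now prove Theorem 1. Constants $c,C$ depend only on $m,q,K$, and $n$ is large. Write
$$V=Y-\mathsf EY,\qquad\Sigma=\operatorname{Cov}(V),\qquad\Psi(z)=\mathsf Ee^{z\cdot V}\quad(z\in\mathbb C^N).$$
We split $z$ into $z_{\rm diag}$ and $z_{\rm off}$, and also regard $z_{\rm off}$ as a symmetric matrix with zero diagonal. With $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm, let
$$\|z\|_*=|z_{\rm diag}|+\|z_{\rm off}\|,\qquad\text{so that}\quad |z|/\sqrt n\le\|z\|_*\le2|z|.$$

The proof has three steps.

**(1)** We bound the density of $V+\xi$ by a tilted Fourier integral.

**(2)** We show that only frequencies of moderate size matter.

**(3)** On these frequencies, we control the non-Gaussian part of $\log\Psi$ on average, using the fact that it is holomorphic.

Fourier inversion for Gram matrices is used in [14, 15], and zero-free regions have been used for local limit theorems in [16]. Step (3) is modeled on the Segal–Bargmann transform, and spares us any evaluation of oscillatory integrals. The lemmas are proved in the supplementary material.

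**Lemma 4.** *We have $\frac12I\preceq\Sigma\preceq CI$ and $\|\Sigma-I\|_F\le C$. There is $C_0$ such that, with probability at least $1-Ce^{-cn}$, the vector $t=\Sigma^{-1}(V+\xi)$ satisfies $\|t\|_*\le C_0\sqrt n$ and $|t\cdot\xi|\le1$.*

Let $\Theta$ be the box given by $|\theta_{ii}|\le\pi\sigma\sqrt d$ and $|\theta_{ij}|\le\pi\sigma^2\sqrt d$ for $i<j$. Put $G=\int_{\mathbb R^N}e^{-\theta^T\Sigma\theta/2}d\theta$ and $n_*=n^{959/960}$.

**Lemma 5.** *There is $C_1$ such that, with $\mathcal N=\{\theta\in\mathbb R^N:|\theta|\le C_1n,\ \|\theta\|_*\le n_*\}$, every real $t$ with $\|t\|_*\le C_0\sqrt n$ satisfies*
$$\int_\Theta|\Psi(t+\mathrm i\theta)|\,d\theta\le m\int_{\mathcal N}|\Psi(t+\mathrm i\theta)|\,d\theta+Ge^{t^T\Sigma t/2}.$$

The factor $m$ appears because the degrees sum to a multiple of $m$. For $t$ as above and $\theta\in\mathcal N$, the point $t+\mathrm i\theta$ lies in
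$$\mathcal D=\{z\in\mathbb C^N:|z|\le(C_0+C_1)n,\ \|z\|_*\le2n_*\}.$$

**Lemma 6.** *On a neighborhood of $\mathcal D$ we have $\Psi(z)=\exp(\frac12z^T\Sigma z+r(z))$, where $r$ is holomorphic and $r(0)=0$. On $\mathcal D$, $|\nabla r(z)|\le C(1+\|z\|_*^2/n)$.*

**Lemma 7.** *If $t,\theta$ are independent with law $N(0,\Sigma^{-1})$ and $z=t+\mathrm i\theta$, then $\mathsf E[e^{2\operatorname{Re}r(z)}\mathbf 1_{\mathcal D}(z)]\le C$.*

**Proof of Theorem 1.** Let $\varphi$ be the density of $V+\xi$, and $\gamma_\Sigma$ that of $N(0,\Sigma)$. For $v\in\mathbb R^N$, let $v^\circ\in\mathcal L-\mathsf EY$ be the center of the cell containing $v$, and put $t=\Sigma^{-1}v$. Let $\mathcal G$ be the set of $v$ with $\|t\|_*\le C_0\sqrt n$ and $|t\cdot(v-v^\circ)|\le1$.

If $w$ is the difference of two distinct points of $\mathcal L$, then $\int_\Theta e^{\mathrm i\theta\cdot w}d\theta=0$. To see this, integrate the diagonal coordinates first. Also $\operatorname{vol}(Q)\operatorname{vol}(\Theta)=(2\pi)^N$. Therefore
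$$\varphi(v)=\frac{\mathsf P(V=v^\circ)}{\operatorname{vol}(Q)}=(2\pi)^{-N}\int_\Theta\Psi(t+\mathrm i\theta)\,e^{-(t+\mathrm i\theta)\cdot v^\circ}d\theta .$$
For $v\in\mathcal G$ we have $t\cdot v^\circ\ge t^T\Sigma t-1$. Since $\gamma_\Sigma(v)=(2\pi)^{-N}Ge^{-t^T\Sigma t/2}$, Lemmas 5 and 6 give
$$\frac{\varphi(v)}{\gamma_\Sigma(v)}\le C\Big(1+\mathsf E_{\theta\sim N(0,\Sigma^{-1})}\big[e^{\operatorname{Re}r(t+\mathrm i\theta)}\mathbf 1_{\mathcal D}(t+\mathrm i\theta)\big]\Big).$$
If $v$ has density $\gamma_\Sigma$, then $t\sim N(0,\Sigma^{-1})$. Jensen's inequality and Lemma 7 now give $\int_{\mathcal G}\varphi^2/\gamma_\Sigma\le C$. By Cauchy–Schwarz and Lemma 4,
$$\mathsf P(V+\xi\in B)\le C\gamma_\Sigma(B)^{1/2}+Ce^{-cn}.$$

Finally, let $\lambda_j$ be the eigenvalues of $\Sigma$. For a small constant $b>0$,
$$\int\Big(\frac{\gamma_\Sigma}{\gamma_I}\Big)^{1+b}\gamma_I=\prod_j\lambda_j^{-b/2}\big(1-b(\lambda_j-1)\big)^{-1/2}\le e^{C\|\Sigma-I\|_F^2}\le C,$$
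because the terms of first order in $\lambda_j-1$ cancel. Hölder's inequality gives $\gamma_\Sigma(B)\le C\gamma_I(B)^{b/(1+b)}$. Translating by $\mathsf EY$ finishes the proof. ∎

## 5 Concluding remarks

For $m\ge4$ and a fixed background density, we have located the limits of all methods that see a planted hypergraph only through $W$, in the two regimes of Section 2. To pass these limits, a method must retain more of the tensor.

Theorem 1 is false for $m=3$, as shown at the end of the supplementary material. Whether Corollaries 2 and 3 extend to that case remains open. We have also not treated sparse hypergraphs or growing $m$.

# Supplementary material

We first fix notation and collect the tools. Let $x_e=A_e-p_e$, $\sigma_e^2=p_e(1-p_e)$ and $\delta_e=p_e-q$. Call $e$ *regular* if $|\delta_e|\le\frac12\min(q,1-q)$. By (2), only $O(n^{m-2})=o(d)$ sets $e$ are irregular. We often use $d\ge cn^3$.

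For a polynomial $f=h\cdot x+\frac12x^TMx$ with $M$ symmetric, put
$$\nu(f)^2=|h|^2+\|M\|_F^2,\qquad\rho(f)=\max_e\Big(|h_e|+\sum_{e'}|M_{ee'}|\Big).$$
Note that $\|M\|\le\rho(f)$. We use three known facts.

**(F1)** (Hanson–Wright [17] with Hoeffding's lemma.) If the variables are independent, centered and bounded by 1, $f$ is real and $\|M\|\le c$, then $\log\mathsf Ee^{f-\mathsf Ef}\le C\nu(f)^2$.

**(F2)** ([18, Theorem 1.1] with $\delta=1/2$.) The sum of $\exp(\sum_{i<j}a_{ij}\zeta_i\zeta_j+\sum_ib_i\zeta_i)$ over sign vectors $\zeta$ is nonzero if, for all $i$, $\sum_j|\operatorname{Re}a_{ij}|\le\frac12$, $\sum_j|\operatorname{Im}a_{ij}|\le\frac1{40}$ and $|\operatorname{Im}b_i|\le\frac1{40}$.

**(F3)** (The Bakry–Émery criterion and [19, Theorem 2.1].) Under a Gaussian law with covariance at most $2I$, conditioned on a convex body, every smooth real $g$ satisfies $\mathsf Ee^{g-\mathsf Eg}\le\mathsf Ee^{2|\nabla g|^2}$.

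It follows that if $f$ is complex, $M$ has zero diagonal and $\rho(f)\le c$, then
$$\mathsf Ee^f\ne0,\qquad\big|\log\mathsf Ee^f-\tfrac12\mathsf Ef^2\big|\le C\rho(f)\nu(f)^2.\tag{4}$$
Indeed, discard the variables with $p_e\in\{0,1\}$ and express the others as signs. Their biases change only $\operatorname{Re}b_i$. By (F2), $\log\mathsf Ee^{wf}$ is holomorphic for $|w|\le R=c'/\rho(f)$. By (F1), its real part there is at most $CR^2\nu(f)^2$. The Borel–Carathéodory inequality bounds its $k$-th Taylor coefficient by $CR^{2-k}\nu(f)^2$. Summing over $k\ge3$ gives (4).

Now consider $f_z=z\cdot V$. Define the *scaled coordinates* $\alpha_i=z_{ii}/(\sigma\sqrt d)$ and $\beta_{ij}=z_{ij}/(\sigma^2\sqrt d)$ for $i\ne j$. Substituting $y=x+\delta$ in (1) shows that $f_z$ has $M_{T+i,T+j}=\beta_{ij}$, all other entries of $M$ zero, and $h=h^0+h^1$, where
$$h^0_e=\sum_{i\in e}\alpha_i,\qquad h^1_e=-2q\sum_{\{i,j\}\subset e}\beta_{ij}+(M\delta)_e .$$
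We have $u^TMv=\sum_Tu_T^T\beta v_T$, where $T$ runs over all $(m-1)$-sets, $u_T=(u_{T+i})_{i\notin T}$ and $\sum_T|u_T|^2=m|u|^2$. Hence $\|M\|\le m\|\beta\|$. Also
$$|h^0|^2=d|\alpha|^2+\tbinom{n-2}{m-2}\Big|\sum_i\alpha_i\Big|^2,\tag{5}$$
and (2) gives $|h^1|^2\le Cn^{m-2}|\beta|^2$. Consequently
$$\nu(f_z)\le C|z|,\quad\|M\|\le\frac{C\|z_{\rm off}\|}{\sqrt d},\quad|h^0|\le C|z_{\rm diag}|,\quad|h^1|\le\frac{C|z_{\rm off}|}{\sqrt n},\quad|h|\le C\|z\|_*,\tag{6}$$
$$|h^1_e|+\sum_{e'}|M_{ee'}|\le C\sum_{i\in e}\sum_j|\beta_{ij}|\le C\sqrt{n/d}\,\|z\|_*,\qquad\rho(f_z)\le\frac{C\|z\|_*}n.\tag{7}$$

### Proof of Lemma 4

For real $z$,
$$z^T\Sigma z=\sum_{i<j}\beta_{ij}^2\sum_T\sigma_{T+i}^2\sigma_{T+j}^2+\sum_e\sigma_e^2(h^0_e+h^1_e)^2.$$
Call a quadratic form *small* if its operator norm is $O(n^{-1/2})$ and its Frobenius norm is $O(1)$. Let $b_i=d^{-1}\sum_{e\ni i}|\delta_e|$. By (2), $\sum_ib_i^2\le C/n$.

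Since $|\sigma_e^2-\sigma^2|\le|\delta_e|$, the first sum equals $\sum_{i<j}(1+O(b_i+b_j))z_{ij}^2$. This is $|z_{\rm off}|^2$ plus a small form.

By (5), $\sigma^2|h^0|^2$ is $|z_{\rm diag}|^2$ plus a nonnegative rank one form of bounded norm. Replacing $\sigma^2$ by $\sigma_e^2$ changes it by a form of rank at most $n$, bounded by $C\sum_ib_iz_{ii}^2$, which is small. By (6), the cross term has rank at most $2n$ and norm $O(n^{-1/2})$, and the term in $(h^1_e)^2$ has norm $O(1/n)$. Both are small. This proves the claims on $\Sigma$.

Using $\frac14$-nets of the unit sphere in $\mathbb R^n$, we obtain a set $\mathcal U$ of at most $e^{Cn}$ vectors of length at most $C$ such that $\|z\|_*\le\max_{u\in\mathcal U}u\cdot z$ for real $z$. By (F1) and (6), $\mathsf E\exp(\sqrt n\,u\cdot\Sigma^{-1}V)\le e^{Cn}$. A union bound gives $\|\Sigma^{-1}V\|_*\le C\sqrt n$ with probability at least $1-e^{-n}$.

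On this event $|\Sigma^{-1}V|\le Cn$. Hoeffding's inequality for $\xi$ then gives $|\xi\cdot\Sigma^{-1}V|\le\frac12$, except with probability $2e^{-cd/n^2}\le 2e^{-c'n}$. Since $|\xi|^2\le C/n$ always, the lemma follows. ∎

The same net shows that any centered Gaussian vector $\theta$ with covariance at most $2I$ satisfies
$$\mathsf P(\|\theta\|_*>u)\le e^{-cu^2}\qquad(u\ge C\sqrt n).\tag{8}$$

### Proof of Lemma 5

Let $z=t+\mathrm i\theta$. In this proof $\alpha,\beta$ are the scaled coordinates of $\theta$, so on $\Theta$ they lie in $[-\pi,\pi]$. By (6) and (7), $\nu(f_t)\le Cn$ and $\rho(f_t)\le Cn^{-1/2}$. Hence, if $g$ consists of any subset of the monomials of $f_t$, then (F1) gives $\mathsf Ee^{kg}\le e^{O(n^2)}$ for each fixed $k$.

We have $G\ge e^{-Cn^2}$ and $\operatorname{vol}(\Theta)\le e^{Cn^2\log n}$. So the frequencies with $|\Psi(z)|\le e^{-cn^2\log^2n}$ contribute $o(G)$, and we may discard them.

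**Step 1: large off-diagonal frequencies.** Suppose $|\theta_{\rm off}|>n\log n$. We use Cauchy–Schwarz decoupling, as in [20]. By averaging, there are disjoint node sets $U_1,U_2,U_3$ of size $\lfloor n/3\rfloor$ such that
$$b:=\sum_{i\in U_1,\,j\in U_2}\beta_{ij}^2\ge c|\beta|^2\ge cn^2(\log n)^2/d.$$
For $k=1,2$, let $X_k$ consist of the variables $x_{T+i}$ with $T\subset U_3$ and $i\in U_k$. Write $f_z=g_1+g_2+X_1^TM_{12}X_2$, where $g_1$ does not involve $X_2$ and $g_2$ does not involve $X_1$.

Let $X_1'$ be an independent copy of $X_1$, and let $g_1'$ be $g_1$ evaluated at this copy. Apply Cauchy–Schwarz in all variables other than $X_1$, and then integrate over $X_2$:
$$|\Psi(z)|^2\le\mathsf Ee^{2\operatorname{Re}g_2}\cdot\mathsf E\Big[e^{\operatorname{Re}(g_1+g_1')}\prod_{x_e\in X_2}\big|\mathsf E_{x_e}e^{(u_e+\mathrm iw_e)x_e}\big|\Big].$$
Here $u=\operatorname{Re}M_{12}^T(X_1+X_1')$ and $w_{T+j}=\sum_{i\in U_1}\beta_{ij}(x_{T+i}-x'_{T+i})$.

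Since $|u_e|\le1$, tilting $x_e$ by $u_e$ changes its variance by a bounded factor. Each factor of the product is therefore at most $\exp(u_e^2-c\sigma_e^2(1-\cos w_e))$. The quadratic form $|u|^2$ has operator norm $O(1/n)$ and trace $O(n^2)$, so (F1) gives $\mathsf Ee^{4|u|^2}\le e^{Cn^2}$. By Hölder's inequality,
$$|\Psi(z)|^8\le e^{Cn^2}\,\mathsf E\exp\Big(-c\sum_{x_e\in X_2}\sigma_e^2(1-\cos w_e)\Big).$$

There are at least $cd$ sets $T\subset U_3$ all of whose extensions are regular. For these $T$, the variables $R_T=\sum_{j\in U_2}(1-\cos w_{T+j})$ are independent. With $b_j=\sum_{i\in U_1}\beta_{ij}^2$,
$$\mathsf E\cos w_{T+j}=\prod_{i\in U_1}\big(1-2\sigma_{T+i}^2(1-\cos\beta_{ij})\big)\le e^{-cb_j},\qquad\mathsf Ew_{T+j}^4\le3b_j^2.$$
Thus both $\mathsf ER_T$ and $(\mathsf ER_T^2)^{1/2}$ are of order $\sum_j\min(1,b_j)$, which is at least $\min(1,b)$. The Paley–Zygmund inequality gives $\mathsf Ee^{-cR_T}\le e^{-c'\min(1,b)}$. It follows that $|\Psi(z)|\le e^{-cn^2\log^2n}$, and we discard these frequencies.

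**Step 2: heavy nodes.** From now on $|\theta_{\rm off}|\le n\log n$, so $|\beta|\le Cn^{-1/2}\log n$. Put $\varrho_i=\sum_j|\beta_{ij}|$. Then $\sum_i\varrho_i^2\le C\log^2n$. We choose a scale $\tau$ and a node set $H$, depending only on $\beta$.

- *Light case.* If $\max_i\varrho_i\le n^{-1/80}$, take $\tau=n^{-1/240}$ and $H=\emptyset$.
- *Heavy case.* Otherwise, take $\tau=n^{-1/20}$ and $H=\{i:\varrho_i>\tau^3\}$.

In both cases $|H|\le n^{1/3}$, and $\varrho_i\le\tau^3$ for $i\notin H$. Write $\alpha(e)=\sum_{i\in e}\alpha_i$. By (7), the coefficients of $f_z$ satisfy
$$|h_e-\mathrm i\alpha(e)|+\sum_{e'}|M_{ee'}|\le C\tau^3\qquad\text{if }e\cap H=\emptyset.\tag{9}$$

Let $\theta'$ be $\theta$ with all coordinates in $H\times H$, including the diagonal ones, set to zero. In the heavy case some $i$ has $\varrho_i>\tau^{1/4}$, whereas $\sum_{j\in H}|\beta_{ij}|\le|H|^{1/2}|\beta|=o(\tau^{1/4})$. Looking at row $i$, we obtain
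$$\|\theta'\|_*\ge c\sqrt{d/n}\,\tau^{1/4}\ge c'n\tau^{1/4}\qquad\text{in the heavy case.}\tag{10}$$

**Step 3: large diagonal frequencies.** Call $e$ *oscillating* if $e\cap H=\emptyset$ and $\alpha(e)$ is at distance more than $\tau$ from $2\pi\mathbb Z$. Suppose at least $d/2$ sets are oscillating. The family $\mathcal B$ of regular oscillating sets then has $|\mathcal B|\ge d/3$.

Condition on the variables outside $\mathcal B$. By (9),
$$f_z=f_0+\mathrm i\sum_{e\in\mathcal B}\alpha(e)x_e+\sum_kg_k,$$
where $f_0$ is the conditional mean and each $g_k$ is a monomial in one or two variables. These satisfy $\|g_k\|_\infty\le C\tau^3$ and $\sum_k\|g_k\|_\infty\le C\tau^3|\mathcal B|$.

Expand $\prod_k(1+(e^{g_k}-1))$. A term with $l$ factors involves at most $2l$ variables. Every other variable contributes $|\mathsf Ee^{\mathrm i\alpha(e)x_e}|\le\omega:=e^{-c\tau^2}$. The conditional expectation of $e^{f_z}$ therefore has modulus at most
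$$|e^{f_0}|\,\omega^{|\mathcal B|}\prod_k\big(1+\omega^{-2}\|e^{g_k}-1\|_\infty\big)\le|e^{f_0}|\,e^{-c'\tau^2d}.$$
By Jensen's inequality, $\mathsf E|e^{f_0}|\le\mathsf Ee^{f_t}\le e^{Cn^2}$. Since $\tau^2d\ge cn^{2.9}$, we discard these frequencies too.

Suppose instead that fewer than $d/2$ sets are oscillating. For distinct $i,j\notin H$, there are $(1-o(1))d$ sets $T$ avoiding $H\cup\{i,j\}$. For one of them, neither $T+i$ nor $T+j$ is oscillating. Hence $\alpha_i$ and $\alpha_j$ are within $2\tau$ modulo $2\pi$. Considering one non-oscillating set that avoids $H$, we find an integer $k$ such that every $\alpha_i$ with $i\notin H$ is within $5\tau$ of $2\pi k/m$ modulo $2\pi$.

The degrees are integers whose sum is divisible by $m$. So $|\Psi|$ is $2\pi$-periodic in each $\alpha_i$, and is unchanged when $2\pi/m$ is added to all of them. At the cost of a factor $m$, it remains to integrate over frequencies with
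$$|\alpha_i|\le5\tau\qquad\text{for all }i\notin H.\tag{11}$$

**Step 4: a rough Gaussian bound.** Put $E=\tau(n^2+|\theta'|^2)$. We claim that under (11),
$$\log|\Psi(z)|\le\tfrac12t^T\Sigma t-\tfrac12\theta'^T\Sigma\theta'+CE.\tag{12}$$
Let $\mathcal F$ be generated by the variables $x_e$ with $e\cap H\ne\emptyset$. Put $z'=t+\mathrm i\theta'$, and write $f_{z'}=f_H+f'$ with $f_H=\mathsf E[f_{z'}\mid\mathcal F]$. Using $z$ in place of $z'$ would change neither $f'$ nor $\operatorname{Re}f_H$. Given $\mathcal F$, (9) and (11) show that $\rho(f')\le C\tau$. By (4) and Cauchy–Schwarz,
$$|\Psi(z)|^2\le\mathsf Ee^{2\operatorname{Re}f_H}\cdot\mathsf Ee^{2\Xi},\qquad\Xi=\tfrac12\operatorname{Re}\mathsf E[f'^2\mid\mathcal F]+C\tau\nu(f')^2.$$

We first bound $\nu(f_H)$. If $i\notin H$, only a fraction $O(|H|/n)$ of the sets containing $i$ meet $H$. If $i,j$ are not both in $H$, the monomial $x_{T+i}x_{T+j}$ occurs in $f_H$ only when $T$ meets $H$. The coordinates of $z'$ in $H\times H$ come from $t$, and their squares sum to at most $(1+|H|)\|t\|_*^2$. Together with the bound on $h^1$ in (6), this gives
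$$\nu(f_H)^2\le C(1+|H|)\big(n+|z'|^2/n\big)\le CE.$$
Hence $|\mathsf Ef_H^2|\le CE$ and, by (F1), $\log\mathsf Ee^{2\operatorname{Re}f_H}\le CE$.

Next, $\mathsf Ef'^2=z'^T\Sigma z'-\mathsf Ef_H^2$ and $\mathsf E\nu(f')^2\le C|z'|^2$. So $\mathsf E\Xi\le\frac12\operatorname{Re}(z'^T\Sigma z')+CE$.

The linear coefficients of $f'$ are $h_e+\sum_{e'\cap H\ne\emptyset}M_{ee'}x_{e'}$, and its quadratic coefficients are deterministic. Therefore $\Xi$ is a real quadratic polynomial in the conditioned variables. Its matrix has operator norm $O(\|M\|^2)$, and its nonconstant part has $\nu\le C\|M\||z'|$. Since $\|M\|^2\le C(\log n)^2/n\le\tau$, (F1) gives $\log\mathsf Ee^{2\Xi}\le2\mathsf E\Xi+CE$. This proves (12).

**Step 5: integration.** The light frequencies in $\mathcal N$ give the main term of the lemma. In the light case $n\tau^{1/4}=n_*$. By this and (10), every other remaining frequency has $|\theta'|>C_1n$ or $\|\theta'\|_*\ge cn\tau^{1/4}$.

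Fix $H$, and integrate $\exp(-\frac12\theta'^T\Sigma\theta'+CE)$ over $\theta'$. Since $\Sigma\succeq\frac12I$, the region $|\theta'|>C_1n$ contributes at most $\exp(Cn^2-C_1^2n^2/16)$. This is at most $Ge^{-n^2}$ for large $C_1$.

By (8), the rest contributes at most
$$G'\exp\big(C\tau n^2-c\tau^{1/2}n^2\big)\le G'e^{-n^{3/2}},$$
where $G'$ is the Gaussian integral over the subspace containing $\theta'$. The Schur complement formula and Lemma 4 give $G'\le C^{|H|^2}G$.

Summing over $H$ and integrating the coordinates in $H\times H$ costs a factor $\exp(O(n^{2/3}\log n))$. The total is $o(G)\,e^{t^T\Sigma t/2}$, which proves the lemma. ∎

### Proof of Lemma 6

By (4), (6) and (7), there is $c_1>0$ such that $F=\log\Psi$ is holomorphic on $\|z\|_*\le3c_1n$, with $|F(z)|\le C|z|^2$ there. Let $F_k$ be its homogeneous part of degree $k$, so that $r=\sum_{k\ge3}F_k$. Fix a nonzero $z\in\mathcal D$.

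*Degrees at least five.* Cauchy's estimate with radius $c_1n$ gives $|\nabla F(v)|\le C(|v|+n)^2/n$ whenever $\|v\|_*\le c_1n$. Put $R=c_1n/\|z\|_*\ge2$. On the circle $|w|=R$ we get $|\nabla F(wz)|\le CR^2n$. Hence $|\nabla F_k(z)|\le CnR^{3-k}$, and
$$\sum_{k\ge5}|\nabla F_k(z)|\le CnR^{-2}\le C\|z\|_*^2/n.$$

*Degrees three and four.* The value $k!F_k(z)$ is the $k$-th cumulant of $f_z$, and $2u\cdot\nabla F_3(z)$ is the joint cumulant of $f_z,f_z,f_u$.

By independence, a joint cumulant of at most four such polynomials is a sum of $O(1)$ diagrams. A diagram is a connected loopless multigraph. Each polynomial contributes one item, which is either a link carrying its $M$ or a vertex mark carrying its $h$. Every vertex meets at least two items. Each vertex is summed over all $e$, with a bounded weight given by a cumulant of $x_e$.

Two items of $f_z$ that share a vertex combine into one of the arrays
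$$MDM,\quad\operatorname{diag}(MDM),\quad M\circ M,\quad MDh,\quad\operatorname{diag}(h)M,\quad h\circ h,\tag{13}$$
where $D$ is a bounded diagonal matrix and $\circ$ is the entrywise product. Each has Euclidean (Frobenius) norm at most
$$\chi=C|z|\,\|z\|_*/\sqrt d.$$
For the first five, use the bound $C\|M\|\nu(f_z)$. For the last, use $|h\circ h|\le2\|h^0\|_\infty|h^0|+2\|h^1\|_\infty|h^1|$ with (6) and (7).

In a diagram for $f_z,f_z,f_u$, suppose the two items of $f_z$ share a vertex. Then the diagram is an inner product, with bounded weights, of an array in (13) and a coefficient array of $f_u$. Otherwise the two items are marks at the ends of a link of $f_u$, and the diagram is at most $C|h|^2|u|/\sqrt d$. Either way it is at most $C\chi|u|$. Thus $|\nabla F_3(z)|\le C\chi\le C\|z\|_*/\sqrt n$.

The diagrams of order four are the following.

| Links | Diagrams |
|---|---|
| 4 | four-cycle; triangle with one link doubled; path of two double links; quadruple link |
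| 3 | marked triangle; marked triple link; double link with a pendant link marked at its end |
| 2 | path marked at both ends; double link with two marks |
| 1 | link with two marks at one end and one at the other |
| 0 | vertex with four marks |

Each splits into two pairs of adjacent items. It is therefore an inner product, with bounded weights, of two arrays from (13), possibly transposed. This argument applies at every $v\in\mathbb C^N$ and gives $|F_4(v)|\le C|v|^4/d$. Cauchy's estimate yields $|\nabla F_4(z)|\le C|z|^3/d\le C$. Adding the three bounds proves the lemma. ∎

### Proof of Lemma 7

The set $\mathcal D$ is convex. Both $\mathcal D$ and the law of $z$ are invariant under $z\mapsto e^{\mathrm i\phi}z$. The mean value property therefore gives $\mathsf E[r(z)\mid z\in\mathcal D]=r(0)=0$. By (F3) and Lemma 6,
$$\mathsf E[e^{2\operatorname{Re}r}\mathbf 1_{\mathcal D}]\le\mathsf E[e^{8|\nabla r|^2}\mathbf 1_{\mathcal D}]\le C\,\mathsf E\big[e^{C\|z\|_*^4/n^2}\mathbf 1_{\mathcal D}\big].$$
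The last integrand is bounded when $\|z\|_*=O(\sqrt n)$. On the rest of $\mathcal D$ its exponent is $o(\|z\|_*^2)$, because $n_*=o(n)$. The tail bound (8), applied to $t$ and $\theta$, shows that the expectation is bounded. ∎

### Reduction to the Gaussian models

Apply Theorem 1 to the event that an estimator succeeds, or that it fails. Averaging over the partition and the estimator's randomness preserves the inequality, since $u\mapsto u^c$ is concave. It therefore suffices to prove both corollaries when the observation is $\mathsf EY+Z$. In their proofs, $Y$ denotes this Gaussian observation.

The thresholds of these Gaussian models are known [21, 22, 23]. We include proofs to cover the diagonal entries and the strong forms of the converses. The truncated second moment argument follows [23].

**Lemma 8.** *Let $\psi,\psi'$ be independent draws from a prior on a finite set, and let $u_\psi$ be unit vectors. Let $L_\psi=(d\mathsf P_\psi/d\mathsf P_0)\mathbf 1_{\mathcal E_\psi}$, where $\min_\psi\mathsf P_\psi(\mathcal E_\psi)\to1$. Suppose that for every $\varepsilon>0$,*
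$$\mathsf E_{\psi,\psi'}\big[\mathbf 1\{u_\psi\cdot u_{\psi'}\ge\varepsilon\}\,\mathsf E_0L_\psi L_{\psi'}\big]\to0.$$
*Then every estimator $\hat u$ with $|\hat u|\le1$ has $\mathsf P(\hat u\cdot u_\psi\ge\varepsilon)\to0$ for every $\varepsilon>0$.*

*Proof.* Given the data, weight the prior by $L_\psi\mathbf 1\{\hat u\cdot u_\psi\ge\varepsilon\}$. Call this measure $\pi$ and its mass $w$. Then $|\int u_\psi\,d\pi|^2\ge\varepsilon^2w^2$, so the pairs with $u_\psi\cdot u_{\psi'}\ge\varepsilon^2/2$ have $\pi\otimes\pi$ measure at least $\varepsilon^2w^2/2$. The hypothesis gives $\mathsf E_0w^2\to0$. The probability in question is at most $\mathsf E_0w+o(1)$. ∎

### Proof of Corollary 2

Discard the diagonal and subtract $\mu/2$ from the other entries. The observations become $\frac\mu2\psi_i\psi_j+Z_{ij}$ for $i<j$.

(a) Apply Lemma 8 without truncation, with $\mathsf P_0$ the law of the noise and $u_\psi=\psi\psi^T/n$. If $\psi\cdot\psi'=xn$, then $u_\psi\cdot u_{\psi'}=x^2$ and $\mathsf E_0L_\psi L_{\psi'}\le e^{\lambda nx^2/2}$. By Hoeffding's inequality and conditioning on balance, each of the at most $n+1$ values of $x$ has probability at most $(n+1)e^{-nx^2/2}$. So the hypothesis holds when $\limsup\lambda<1$, and every estimated labeling has overlap $o(n)$ with $\psi$ w.h.p.

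(b) Multiply by the sign of $\mu$, fill the diagonal with independent $N(|\mu|/2,2)$ variables, and divide by $\sqrt n$. The result is $\sqrt\lambda\,uu^T$ plus a normalized GOE matrix, where $u=\psi/\sqrt n$. By adding GOE noise and rescaling, we may assume that $\lambda>1$ is fixed. The leading eigenvector then has overlap $\omega\ge0$ with $u$, where $\omega^2\to1-1/\lambda$ in probability [24].

By rotational invariance, this eigenvector is $\omega u+\sqrt{1-\omega^2}\,w$, with $w$ uniform on the unit sphere of $u^\perp$. Its signs agree with $\psi$ on a fraction of nodes tending to $\mathsf P(N(0,1)<\sqrt{\lambda-1})>\frac12$.

(c) Use the same eigenvector without the added GOE noise. The Davis–Kahan theorem gives $1-\omega^2=O(1/\lambda)$ w.h.p. Also $\|w\|_\infty=O(\sqrt{\log n/n})$ w.h.p. Hence all signs are correct. ∎

### Proof of Corollary 3

We always have $s(\mu^2+\mu'^2)=O(\kappa\log n)$. If $s\to\infty$, then $\mu>0$ eventually, $\mu'=O(\mu)$ and $s\mu^2\sim\kappa\log n$. Passing to subsequences, we may assume that $\kappa\to0$ or $s\to\infty$. Put $\Lambda=s\log(n/s)$.

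(a) Let $v_S$ be the mean of $Y$ given $S$, and let $b=|v_S|$. The hypothesis implies $s\le n^{a+o(1)}$ and $s\mu'^2=o(\Lambda)$. It also implies $b^2\le2(1-\eta)\Lambda$ for some $\eta>0$.

We apply Lemma 8 with $u_S=\mathbf 1_S/\sqrt s$ and $\mathcal E_S=\{v_S\cdot Y\le b^2+\Lambda^{2/3}\}$. Chebyshev's inequality gives $\mathsf P_S(\mathcal E_S)\to1$.

Suppose $|S\cap S'|=xs$, and write $v_S\cdot v_{S'}=\omega b^2$. Then $0\le\omega b^2\le x^2b^2+s\mu'^2$. Under $\mathsf P_0$, the variable $X=(v_S+v_{S'})\cdot Y$ is $N(0,2b^2(1+\omega))$. On $\mathcal E_S\cap\mathcal E_{S'}$,
$$X\le\frac{X+\omega(2b^2+2\Lambda^{2/3})}{1+\omega}.$$
Taking exponential moments and using $x^2/(1+x^2)\le x/2$, we obtain
$$\log\mathsf E_0L_SL_{S'}\le\frac{b^2\omega}{1+\omega}+2\Lambda^{2/3}\le(1-\eta)x\Lambda+o(\Lambda).$$
The overlap equals $xs$ with probability at most $2^se^{-x\Lambda}$. Summing over $x\ge\varepsilon$ verifies the hypothesis of Lemma 8. Thus $|\widehat S\cap S|\le\varepsilon(s|\widehat S|)^{1/2}$ w.h.p., which gives $|\widehat S\triangle S|\ge(1-\varepsilon^2)s$.

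(b) Now $s\ge n^a$ and $s\mu^2\ge(4+\eta)\log(n/s)$ for some $\eta>0$. A set $U$ with $|S\setminus U|=l$ loses $P_l=l(2s-l-1)/2\ge l(s-1)/2$ pairs of $S$ and gains as many new pairs. Consider $l\ge\varepsilon s$.

The noise on the lost pairs depends only on $S\setminus U$. A union bound over $2^s$ sets shows that it is uniformly $O(s^{3/2})=o(\mu P_l)$ w.h.p. For $U$ to score at least as much as $S$, the noise on the gained pairs must then exceed $(1-o(1))\mu P_l$. This has probability at most $\exp(-(1-o(1))\mu^2ls/4)$. There are at most $\exp((1+o(1))l\log(n/s))$ such sets $U$, so a union bound proves (b).

For the last two parts, put $R_i=\sum_{k\in S\setminus\{i\}}Z_{ik}$. For $i\notin S$ these variables are independent $N(0,s)$. For $i\in S$ they have variance $s-1$ and covariance 1, so they are distributed as independent $N(0,s-2)$ variables plus a common $N(0,1)$ variable. Hence, if $s\to\infty$, then w.h.p.
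$$\max_{j\notin S}R_j-\min_{i\in S}R_i=(1+o(1))\,\Omega,\qquad\Omega=\sqrt{2s\log n}+\sqrt{2s\log s}.\tag{14}$$

(c) By (a), we may assume that $\kappa$ tends to a positive limit. Then $\log s\sim a\log n$, and the hypothesis gives $\mu s\le(1-\eta)\Omega$ for some $\eta>0$. All entries of $Z$ are $O(\sqrt{\log n})$ w.h.p. So exchanging $i\in S$ for $j\notin S$ changes the log-likelihood by
$$\mu\big(R_j-R_i-\mu s+O(\sqrt{\log n})\big).$$
By (14), some exchange increases it w.h.p. Under the uniform prior, maximum likelihood maximizes the probability of exact recovery. This proves (c).

(d) The hypothesis gives $\mu s\ge(1+\eta)\Omega$ for some $\eta>0$. For bounded $\kappa$ this follows from $\log s\sim a\log n$, and for $\kappa\to\infty$ it is immediate. Since $2(1+\sqrt a)^2>4(1-a)$, part (b) leaves only sets $U$ with $1\le l\le\varepsilon s$.

The score of $S$ minus that of $U$ equals
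$$\mu P_l+\sum_{i\in S\setminus U}R_i-\sum_{j\in U\setminus S}R_j+Z_U,$$
where $Z_U$ is a signed sum of the noise on pairs inside $S\triangle U$. Its variance is at most $2l^2$, and there are at most $n^{2l}$ choices of $U$. So w.h.p. $|Z_U|\le Cl\sqrt{l\log n}$ for all $U$.

As $P_l\ge(1-\varepsilon)ls$, (14) shows that the difference of scores is at least
$$l\Big((1-\varepsilon)\mu s-(1+o(1))\Omega-C\sqrt{\varepsilon s\log n}\Big).$$
This is positive for small fixed $\varepsilon$. ∎

### Failure of Theorem 1 for $m=3$

Take $p_e=q$ for all $e$, and expand $\mathsf E[Y_{12}Y_{23}Y_{13}]$ using (1). There are $\binom{n-3}2$ terms that use the same $T$ in all three factors, and each contributes $d^{-3/2}$. Only $O(n)$ other terms have nonzero mean. Hence $\mathsf E\operatorname{tr}Y_{\rm off}^3\asymp n^2$. This trace is a polynomial of degree at most six. Hypercontractivity and the Paley–Zygmund inequality show that its absolute value exceeds $cn^2$ with probability at least $c$.

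In contrast, $\operatorname{tr}Z_{\rm off}^3$ and $\|Z_{\rm off}^2\|_F$ are $O(n^{3/2})$ in probability. Rounding $Z$ to $\mathcal L$ moves it by $O(1)$ in Frobenius norm, so the trace remains $O(n^{3/2})$. The event that the rounded matrix has trace of cube exceeding $cn^2$ in absolute value therefore violates the inequality of Theorem 1. ∎
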